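# Opinion Leaders at the Spectral-Gap Rate: Sharp Consensus Bounds for Sparse Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu and Song (2026) proved that each connected group of tokens under sparse attention converges exponentially to an *opinion leader*, provided the group starts in a spherical cap of radius $\alpha<\pi/4$. Their rate vanishes as $\alpha\to\pi/4$, and their prefactor diverges as the spectral gap $\lambda$ closes. We prove the sharp form of this theorem. For every $\alpha<\pi/2$ and every inverse temperature $\beta$, convergence holds at rate $\lambda e^\beta$, with a prefactor independent of the graph and the dimension. The range of $\alpha$ and the rate are optimal on every connected graph.

We then remove the cap assumption. With high probability, $n$ randomly initialized tokens reach consensus in time $O_\beta(\lambda^{-1}\log n)$. This holds for all $\beta$ in dimension $d\ge n$. For $\beta\lesssim\lambda/\log n$ it holds already in dimension $d\gtrsim\lambda^{-1}\log n$, where the tokens need not share a hemisphere. The same method treats sparse causal masks.

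## 1 Introduction

Transformers (Vaswani et al., 2017) designed for long inputs often let each token attend to only a few others (Beltagy et al., 2020; Zaheer et al., 2020). The attention mask then defines a graph, along which representations are averaged from layer to layer. For linear averaging, the speed of this process is set by the spectral gap of the graph. Attention is nonlinear, because its weights depend on the tokens and the tokens are normalized. We ask: *does the spectral gap still set the speed of clustering when the tokens start far apart?*

Liu and Song (2026) study this setting through their *implicit opinion leader dynamics*,

$$
\dot x_i=\mathbf P_{x_i}^\perp\Big(\sum_j \mathsf P_{ij}\,e^{\beta\langle x_i,x_j\rangle}x_j\Big),\qquad x_i\in\mathbb S^{d-1}. \tag{1}
$$

Here $\mathbf P_x^\perp=I-xx^\top$, and $\mathsf P$ is the random-walk matrix of the mask. Their componentwise consensus theorem (Theorem 2.6) concerns a component with gap $\lambda$ and initial disagreement $V_0$ that starts in a cap of radius $\alpha<\pi/4$. It bounds the Wasserstein distance $\mathcal W(t)$ to the leader by

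$$
\mathcal W(t)\le \frac{2e^\beta}{\kappa}\,V_0^{1/2}e^{-\kappa t},\qquad \kappa=\lambda\cos(2\alpha)\,e^{\beta\cos(2\alpha)}. \tag{2}
$$

Consensus itself is known under weaker hypotheses. Finitely many tokens reach it from any open hemisphere (Thunberg et al., 2018), and from almost every configuration when $d\ge3$ (Markdahl et al., 2018; Criscitiello et al., 2024). On a fixed graph, linearization then gives the eventual exponent. These results do not bound the nonlinear transient in terms of the gap.

**Our contributions.** We obtain such bounds by coupling the tokens to a positive scalar solution of the equation they satisfy, which we call a *height*.

1. **The optimal rate on the whole hemisphere.** Theorem 2.2 extends Eq. 2 to all $\alpha<\pi/2$, raises the rate to $\lambda e^\beta$, and removes the graph from the prefactor. It holds for all $\beta$, all $d$, and measure-valued data.

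2. **Consensus times without a geometric assumption.** Theorem 2.4 bounds the transient from random initial states by $O_\beta(\lambda^{-1}\log n)$ on every connected graph, under an explicit condition on the dimension. Theorem 2.5 is the analogue for causal masks.

3. **Lower bounds.** Proposition 3.1 shows that the radius and the rate are optimal. It also shows that the exponent in the prefactor is optimal up to an absolute factor, and that the $\log n$ transient is necessary.

## 2 Implicit Opinion Leader Dynamics beyond Small Caps

### 2.1 Initial States in a Hemisphere

Let $d\ge2$ and $\beta\ge0$, and let the mask be an undirected graph with a self-loop at each node. Its components do not interact, so we fix one, with $n$ nodes, adjacency matrix $(A_{ij})$ and degrees $d_i$. Put
$$\mathsf P_{ij}=A_{ij}/d_i,\qquad \pi_i=d_i\Big/\sum_j d_j.$$
Let $\lambda$ be the second-smallest eigenvalue of $I-\mathsf P$, with $\lambda=1$ if $n=1$.

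Following Liu and Song, node $i$ carries a probability measure $\nu_{i,t}$ on $\mathbb S^{d-1}$, which evolves by

$$
\partial_t\nu_{i,t}+\operatorname{div}^\circ(\nu_{i,t}\mathcal X_{i,t})=0,\qquad
\mathcal X_{i,t}(x)=\sum_j\mathsf P_{ij}\int e^{\beta\langle x,y\rangle}\mathbf P_x^\perp y\,d\nu_{j,t}(y). \tag{3}
$$

They show that Eq. 3 has a unique global characteristic solution for every initial tuple. Dirac measures give Eq. 1. For a limiting direction $x_\infty$, we write

$$
\bar x_t=\sum_i\pi_i\int x\,d\nu_{i,t},\qquad V_t=1-|\bar x_t|^2,\qquad
\mathcal W(t)^2=\sum_i\pi_i\int d_{\mathbb S}(x,x_\infty)^2\,d\nu_{i,t}.
$$

Thus $\mathcal W$ is the degree-weighted product Wasserstein distance to consensus.

**Assumption 2.1 (Common hemisphere).** For some $u\in\mathbb S^{d-1}$ and $\alpha\in[0,\pi/2)$, every $\nu_{i,0}$ is supported in $S_\alpha^+(u)=\{x\in\mathbb S^{d-1}:\langle x,u\rangle\ge\cos\alpha\}$.

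**Theorem 2.2 (Consensus at the spectral-gap rate).** *Set*
$$
p=17e^{2\beta},\qquad C_{\alpha,\beta}=\Big(\frac{4\sqrt{1+4\beta}}{\cos\alpha}\Big)^{p}.
$$
*Under Assumption 2.1, the supports stay in $S_\alpha^+(u)$, and there is $x_\infty\in S_\alpha^+(u)$ such that, for all $t\ge0$,*

$$
\mathcal W(t)\le C_{\alpha,\beta}\,V_0^{1/2}e^{-\lambda e^\beta t},\qquad
|\bar x_t-x_\infty|\le C_{\alpha,\beta}^2\,V_0\,e^{-2\lambda e^\beta t}. \tag{4}
$$

*If $\alpha<\pi/4$, then Eq. 2 also holds with $2e^\beta/\kappa$ replaced by the smaller constant $\pi/(2\sqrt{\cos2\alpha})$.*

The rate in Eq. 4 does not depend on the initial spread. The time needed for accuracy $\varepsilon\le1/2$ is $O_{\alpha,\beta}(\lambda^{-1}\log(1/\varepsilon))$, however many tokens there are. In the simulation setting of Liu and Song ($\alpha=0.75$, $\beta=1$), the rate is about $36$ times $\kappa$. The proof is in Appendix D.2.

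Now suppose each component $k$ starts in a cap $S_\alpha^+(u_k)$. The leaders then satisfy $d_{\mathbb S}(x_\infty^k,x_\infty^l)\ge d_{\mathbb S}(u_k,u_l)-2\alpha$. Let $m_k$ be the fraction of tokens in component $k$, and let $\chi_k$ be the ratio of its mean degree to its minimum degree. Coupling componentwise and using $1/n_k\le\chi_k\pi_i^k$, we obtain for the full token distribution

$$
W_2\Big(\mu_t,\sum_km_k\delta_{x_\infty^k}\Big)\le C_{\alpha,\beta}\Big(\sum_km_k\chi_kV_0^k\Big)^{1/2}\exp\big(-e^\beta t\min_k\lambda_k\big).
$$

### 2.2 Random Initial States

Non-consensus equilibria exist already in a closed hemisphere, so Eq. 4 cannot hold for all initial states. We therefore consider the particle system in Eq. 1, with $n\ge2$ and random initial data.

**Assumption 2.3 (Regular initial law).** The law of $(x_1(0),\dots,x_n(0))$ has a positive $C^1$ density $\varrho$ on $(\mathbb S^{d-1})^n$, and $|\nabla_i^\circ\log\varrho|\le Bd$ for every $i$.

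Independent uniform tokens have $B=0$. Independent von Mises–Fisher tokens with concentration at most $Bd$ qualify for arbitrary centers. The assumption thus covers small random perturbations of any configuration. For a failure probability $\delta\in(0,1)$, define
$$L=2n^2(1+B)/\delta .$$

**Theorem 2.4 (Consensus from random initial states).** *Let Assumption 2.3 hold, and set $T=17e^\beta\lambda^{-1}\log L$. Suppose that either*

*(i) $d\ge n$, or*

*(ii) $\beta\le1/2$ and $d\ge20\,Te^{2\beta T}$.*

*Then, with probability at least $1-\delta$, the tokens converge to a common direction $x_\infty$, and*

$$
\mathcal W(t)\le\big(8nL\sqrt{1+4\beta}\big)^{p}\,e^{-\lambda e^\beta t}\qquad\text{for all }t\ge0. \tag{5}
$$

*If several components have an absolutely continuous joint initial law, those that reach consensus almost surely have pairwise distinct leaders.*

The optimal rate therefore takes over after time $O_\beta(\lambda^{-1}\log L)$. Condition (ii) holds in each of the following regimes:

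- $\beta\le1/T$ and $d\ge150\,T$. On expanders of any degree, this dimension is logarithmic in $n$.
- $\beta=d^{-1/2}$ and $d\ge C\lambda^{-2}\log^2L$, for an absolute constant $C$.
- $\lambda,B,\delta$ are fixed, $n$ is large, $d\ge n^\varepsilon$ with $\varepsilon\in(0,1)$, and $\beta\le c\,\varepsilon\lambda$ for an absolute constant $c>0$.

When $d\le n/3$, uniform tokens share a hemisphere only with probability exponentially small in $n$ (Wendel, 1962). Hemisphere results do not apply to such data. The proof is in Appendix D.4.

### 2.3 Causal Masks

Liu and Song leave causal attention for future work. Our probabilistic estimate does not use symmetry of the mask, so it applies there too. Let $\mathsf P$ be row-stochastic and lower triangular, with $\mathsf P_{ii}<1$ for $i\ge2$. The role of $1/\lambda$ is played by
$$
\mathsf h=\max_{i\ge2}\frac{i-1}{\sum_j\mathsf P_{ij}(i-j)}.
$$
If each token attends to itself and to its $w<n$ nearest predecessors (or all of them, if fewer), then $\mathsf h=2(n-1)/w$.

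**Theorem 2.5 (The first token as opinion leader).** *For such a mask, let Assumption 2.3 hold and set $T=e^\beta\mathsf h\log(16nL)$. If $\beta\le1/2$ and $d\ge20\,Te^{2\beta T}$, then with probability at least $1-\delta$ the solution of Eq. 1 satisfies*
$$
\max_i|x_i(t)-x_1(0)|\le(2n)^{1/4}\exp\Big(-\frac{t-T}{4e^\beta\mathsf h}\Big)\qquad\text{for all }t\ge T.
$$

The proof is in Appendix D.5.

## 3 Extremal Examples

We test the undirected bounds against examples that can be analyzed rigorously.

**Proposition 3.1 (Sharpness).**

*(a) **Radius.** On every connected graph with $n\ge2$, a closed hemisphere contains a non-consensus equilibrium.*

*(b) **Rate.** On every such graph, each cap of positive radius contains a configuration with $V_0>0$ and $\mathcal W(t)\ge\frac12V_0^{1/2}e^{-\lambda e^\beta t}$ for all $t\ge0$.*

*(c) **Prefactor.** For $\alpha\in(0,\pi/2)$, any graph-independent constant in the first bound of Eq. 4 is at least $c_\beta(\cos\alpha)^{-e^{2\beta}}$, where $c_\beta>0$ depends only on $\beta$.*

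*(d) **Transient.** On every regular graph, independent uniform tokens satisfy*
$$\mathbb P\big(|\bar x_t|\ge\tfrac12\big)\le 8n^{-1}\exp\big(4(1+\beta)e^\beta t\big).$$

By Theorem 2.2 and (c), the best power of $1/\cos\alpha$ lies between $e^{2\beta}$ and $17e^{2\beta}$. By (d), under either condition of Theorem 2.4 and for bounded $\beta$, uniform tokens on regular expanders reach consensus in time $\Theta(\log n)$. The proof is in Appendix D.6.

## 4 Conclusions

Throughout an open hemisphere, implicit opinion leaders attract their groups at exactly the rate of the linearized dynamics, up to a constant that does not depend on the graph. For random tokens in sufficiently high dimension, the same rate holds after a transient of order $\lambda^{-1}\log n$. In that case the leaders are distinct without any assumed separation between the groups.

## AI Use Statement

This manuscript and its proofs were produced by an AI system. No numerical experiments were run.

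# Appendix

## A Discussion and Future Work

Theorem 2.2 has no restriction on temperature or dimension, but its numerical constant is large and we have not optimized it. Theorem 2.4 is less complete. Condition (ii) improves on $d\ge n$ only when $\beta$ is small compared with $\lambda$ and $\lambda\gg n^{-1}\log n$. Outside conditions (i) and (ii), we prove no time bound for random data. We do not treat the explicit model of Liu and Song.

Extending (ii) to larger $\beta$ would require a replacement for the sensitivity bound in Eq. 14. That bound is the source of the factor $e^{2\beta T}$.

## B Related Work

**Attention dynamics.** For dense attention, Geshkovski et al. (2025) prove exponential convergence from a hemisphere, with constants depending on $n$ and the initial state. For the mean-field equation, Chen et al. (2025) obtain the rate $e^\beta/20$ on caps with $10(1+\sqrt\beta)\tan\alpha\le1$. The case $n=1$ of Theorem 2.2 improves this to the rate $e^\beta$ for all $\alpha<\pi/2$. They also treat $L^2$ densities with nonzero mean at small $\beta$, which we do not cover.

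Wu et al. (2024) prove collapse for discrete-time masked attention when $d\ge n$, at a guaranteed rate exponentially small in the graph radius. Ye (2026) gives explicit contraction rates in invariant regions under rotary embeddings. Karagodin et al. (2024) prove almost-everywhere convergence to the first token under the full causal mask.

**Consensus on spheres.** For $\beta=0$, Zhang and Zhu (2018) prove exponential synchronization on a fixed digraph with a spanning tree, and Peng et al. (2021) identify the exact exponent. What is new in Theorem 2.2 is that the exact exponent holds from time zero, uniformly over graphs and measure-valued data. We know of no earlier spectral-gap time bound for uniformly random data on general sparse graphs with $d\ll n$. For directed graphs and $d\in\{2,3\}$, even almost-global consensus can fail in discrete time (Sidorenko and Thunberg, 2026).

**Origins of the tools.** Our heights are the reciprocals of the norms in the lifting of Thunberg et al. (2018). Dividing distances and Jacobi fields by heights goes back to Jäger and Kaul (1979). Our two-point function is modeled on the convex functions of Kendall (1991). The faster decay of high moments is the mechanism behind the Stroock–Varopoulos inequality. Markdahl et al. (2018) and Criscitiello et al. (2024) take a trace over the fields $\mathbf P_{x_i}^\perp\zeta$ at equilibria, and we take the same trace along trajectories. Eq. 6 and the identity for $\dot V$ below come from the proof of Liu and Song.

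## C Extended Notation and Definitions

A *label* is a pair $a=(i,y)$ with $y\in\operatorname{supp}\nu_{i,0}$. Let $x_a(t)$ be the characteristic of $\mathcal X_{i,t}$ starting at $y$.

| Notation | Definition |
|---|---|
| $\mathsf m$ | $\sum_i\pi_i\,\delta_i\otimes\nu_{i,0}$, a probability measure on labels |
| $\mathsf P(a,\cdot)$ | $\sum_j\mathsf P_{ij}\,\delta_j\otimes\nu_{j,0}$, for $a=(i,y)$ |
| $\mathsf Q(da,db)$ | $\mathsf m(da)\mathsf P(a,db)$, symmetric for an undirected mask |
| $s_{ab}$ | $1-\langle x_a,x_b\rangle=\frac12\lvert x_a-x_b\rvert^2\in[0,2]$ |
| $w_{ab}$ | $e^{\beta\langle x_a,x_b\rangle}=e^\beta e^{-\beta s_{ab}}$ |
| $\mathcal D$ | $\int s_{ab}\,d\mathsf Q$ |
| $\Lambda,\ \theta$ | $\lambda e^\beta,\ \ 1+4\beta$ |

In this notation, $V=\iint s_{ac}\,d\mathsf m\,d\mathsf m=\operatorname{Var}_{\mathsf m}(x)$. The variance of a vector is the sum of the variances of its coordinates.

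**Poincaré inequality.** Since $\operatorname{tr}\mathsf P=\sum_i1/d_i\ge1$, we have $\lambda\le1$. Let $F$ be a bounded vector-valued function of labels, with mean $F^i$ and variance $\operatorname{Var}_iF$ at node $i$. Then

$$
\frac12\int|F_a-F_b|^2d\mathsf Q=\sum_i\pi_i\operatorname{Var}_iF+\frac12\sum_{i,j}\pi_i\mathsf P_{ij}|F^i-F^j|^2\ge\lambda\operatorname{Var}_{\mathsf m}F. \tag{6}
$$

In particular, $\mathcal D\ge\lambda V$.

**Heights.** Along a fixed solution, define the linear operator
$$
(\mathcal L_tf)_a=\int w_{ab}\,(f_b-f_a+s_{ab}f_a)\,\mathsf P(a,db).
$$
The dynamics read $\dot x=\mathcal L_tx$, coordinate by coordinate. The operator $\mathcal L_t+e^\beta$ is bounded and preserves nonnegativity. This gives the *comparison principle*: if $f(0)\ge0$ and $(\partial_t-\mathcal L_t)f\ge0$, then $f\ge0$ at all times.

A *height* is a scalar solution of $\dot r=\mathcal L_tr$ whose initial value is bounded and satisfies $\inf r(0)>0$. Since $\mathcal L_t1\ge0$, every height satisfies $r(t)\ge\inf r(0)$. On finite time intervals, the integrands below and their time derivatives are therefore bounded, so we may differentiate under the integral sign.

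## D Supplementary Proofs

### D.1 A Two-Point Lyapunov Function

**Lemma D.1 (One-point identity).** *Let $\mathsf P$ be any row-stochastic matrix, $r$ a height, $z\in\mathbb S^{d-1}$ a fixed vector, and $q\ge1$. Put $\sigma_a=1-\langle x_a,z\rangle$, $\xi_a=\sigma_a/r_a$ and $\Psi_a=\sigma_a^{q+1}r_a^{-q}$. Then*

$$
\dot\Psi_a=\int w_{ab}\Big[\Psi_b-\Psi_a-R_{ab}-(q+1-\sigma_a)s_{ab}\xi_a^q\Big]\mathsf P(a,db), \tag{7}
$$

*where $R_{ab}=r_b\big[\xi_b^{q+1}-(q+1)\xi_a^q\xi_b+q\xi_a^{q+1}\big]\ge0$.*

*Proof.* We have
$$\dot\sigma_a=\int w_{ab}[\sigma_b-\sigma_a+s_{ab}(\sigma_a-1)]\,\mathsf P(a,db),\qquad \dot\Psi_a=(q+1)\xi_a^q\dot\sigma_a-q\xi_a^{q+1}\dot r_a .$$
The factor multiplying $w_{ab}$ in $\dot\Psi_a$ is thus
$$
(q+1)\xi_a^q\xi_br_b-q\xi_a^{q+1}r_b-\Psi_a-(q+1-\sigma_a)s_{ab}\xi_a^q .
$$
Its first two terms sum to $\Psi_b-R_{ab}$. Convexity of $\xi\mapsto\xi^{q+1}$ gives $R_{ab}\ge0$. ∎

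**Lemma D.2 (Two-point decay).** *Consider any solution of Eq. 3 on a connected undirected graph, and any height $r$. With $p=17e^{2\beta}$, define*
$$
U=\iint\frac{s_{ac}^{p+1}}{(r_ar_c)^p}\,\mathsf m(da)\mathsf m(dc),\qquad
\mathcal G=\iint\frac{s_{ab}\,s_{ac}^{p}}{(r_ar_c)^p}\,\mathsf Q(da,db)\mathsf m(dc).
$$
*Then $\dot U\le-3\Lambda U-2e^\beta\mathcal G$.*

The lemma assumes nothing about the positions of the tokens. Its rate $3\Lambda$ exceeds the linearized decay rate $2\Lambda$ of $V$, which will let us absorb the nonlinear terms.

*Proof.* **Step 1: an inequality on one edge.** Fix $z$ and apply Lemma D.1 with $q=p$. Put $f_a=\xi_a^{p/2}$ and $Y_a=f_a(x_a-z)$. For a pair $a,b$, abbreviate
$$
s=s_{ab},\qquad F=f_a^2+f_b^2,\qquad E=4\min(\sigma_a,\sigma_b)(f_a-f_b)^2.
$$

We first show that $R_{ab}+R_{ba}\ge E$. This is clear if $\min(\sigma_a,\sigma_b)=0$. Otherwise, $y-1\ge\log y$ gives
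$$
\frac{R_{ab}}{\sigma_b}=f_b^2-f_a^2+pf_a^2\Big(\frac{\xi_a}{\xi_b}-1\Big)\ge f_b^2-f_a^2+f_a^2\log\frac{f_a^2}{f_b^2}.
$$
Add the same bound with $a$ and $b$ exchanged, and use $(y-y')\log(y/y')\ge4(\sqrt y-\sqrt{y'})^2$. This gives
$$R_{ab}/\sigma_b+R_{ba}/\sigma_a\ge4(f_a-f_b)^2.$$
Both $R_{ab}$ and $R_{ba}$ are nonnegative, so $R_{ab}+R_{ba}\ge E$.

Next, $E\le8F$, and by convexity $e^{\beta s}-1\le\frac s2(e^{2\beta}-1)$ for $s\in[0,2]$. Hence
$$
(e^{\beta s}-1)E+13e^{\beta s}sF\le(17e^{2\beta}-4)\,sF\le(p-1)\,sF.
$$
Equivalently, $e^{-\beta s}[E+(p-1)sF]\ge E+13sF$.

By symmetry, suppose $\sigma_b\le\sigma_a$. Write $Y_a-Y_b=(f_a-f_b)(x_b-z)+f_a(x_a-x_b)$. Using $|y+y'|^2\le\frac43|y|^2+4|y'|^2$ and $|x_b-z|^2=2\sigma_b$, we get $\frac32|Y_a-Y_b|^2\le E+12sF$. Together these bounds give

$$
e^{-\beta s}\big[R_{ab}+R_{ba}+(p-1)sF\big]\ge\tfrac32|Y_a-Y_b|^2+sF. \tag{8}
$$

**Step 2: integration over edges.** Integrate Eq. 7 against $\mathsf m$. The term $\Psi_b-\Psi_a$ cancels, because $w_{ab}\,d\mathsf Q$ is symmetric. Also $p+1-\sigma_a\ge p-1$. Symmetrizing, and then applying Eqs. 8 and 6, we obtain

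$$
\int\dot\Psi_a\,d\mathsf m\le-\frac{e^\beta}2\int\Big[\tfrac32|Y_a-Y_b|^2+sF\Big]d\mathsf Q
\le-\frac32\Lambda\operatorname{Var}_{\mathsf m}Y-e^\beta\int s_{ab}\xi_a^p\,d\mathsf Q. \tag{9}
$$

**Step 3: the second point.** The motions of $(x_a,r_a)$ and of $(x_c,r_c)$ contribute equally to $\dot U$. At a given time, apply Eq. 9 with $z=x_c$, multiply by $2r_c^{-p}$, and integrate in $c$:
$$
\dot U\le-3\Lambda\int\operatorname{Var}_a(\Xi_{ac})\,\mathsf m(dc)-2e^\beta\mathcal G,\qquad
\Xi_{ac}=\Big(\frac{s_{ac}}{r_ar_c}\Big)^{p/2}(x_a-x_c).
$$
The function $\Xi$ is antisymmetric, so it has mean zero under $\mathsf m\otimes\mathsf m$. Its variance is therefore $\iint|\Xi|^2=2U$. Subadditivity of variance on a product space (the Efron–Stein inequality) gives
$$
2U\le\int\operatorname{Var}_a(\Xi_{ac})\,\mathsf m(dc)+\int\operatorname{Var}_c(\Xi_{ac})\,\mathsf m(da).
$$
By antisymmetry the two terms on the right are equal, so each is at least $U$. ∎

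### D.2 Proof of Theorem 2.2

The function $r_a=\langle x_a,u\rangle$ is a height. Thus $\cos\alpha\le r_a\le1$ at all times, which proves invariance of the cap. Define $U$ and $\mathcal G$ with this height.

**Step 1: the disagreement.** By symmetry of $w_{ab}\,d\mathsf Q$,

$$
\dot{\bar x}=\int w_{ab}s_{ab}\,x_a\,d\mathsf Q,\qquad
\dot V=-2\int w_{ab}s_{ab}\langle x_a,\bar x\rangle\,d\mathsf Q. \tag{10}
$$

Write $\langle x_a,\bar x\rangle=\int(1-s_{ac})\,\mathsf m(dc)$. Since $s_{ab}\le2s_{ac}+2s_{bc}$,
$$
e^{-\beta s_{ab}}(1-s_{ac})\ge1-\beta s_{ab}-s_{ac}\ge1-(1+2\beta)s_{ac}-2\beta s_{bc}.
$$
Exchanging $a$ and $b$ in the last term gives
$$
\dot V\le-2e^\beta\Big[\mathcal D-\theta\iint s_{ab}s_{ac}\,d\mathsf Q\,d\mathsf m\Big].
$$
For $\eta>0$, set $A=\theta^p\eta^{1-p}$. Then $\theta s\le\eta+As^p$ for all $s\ge0$, as one sees by separating the cases $\theta s\le\eta$ and $\theta s>\eta$. Since $r\le1$,

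$$
\dot V\le-2e^\beta(1-\eta)\mathcal D+2e^\beta A\,\mathcal G. \tag{11}
$$

**Step 2: absorbing the error.** Choose $\eta(t)=\frac12e^{-\Lambda t/p}$, so that $\dot A\le\Lambda A$. Put $Z=V+AU$. When we combine Eq. 11 with Lemma D.2, the terms in $\mathcal G$ cancel:

$$
\dot Z\le-2e^\beta(1-\eta)\mathcal D-2\Lambda AU\le-2\Lambda(1-\eta)Z. \tag{12}
$$

Since $2\Lambda\int_0^\infty\eta\,dt=p$, it follows that $Z(t)\le e^pZ(0)e^{-2\Lambda t}$.

At time zero, $A=2^{p-1}\theta^p$ and $U\le2^p(\cos\alpha)^{-2p}V_0$. Hence $Z(0)\le(4\theta/\cos^2\alpha)^pV_0$. Because $(4/e)^p>\pi^2/2$, we conclude that
$$
\frac{\pi^2}2Z(t)\le C_{\alpha,\beta}^2V_0e^{-2\Lambda t}.
$$

**Step 3: the leader.** Eq. 10, the first inequality in Eq. 12, and $\eta\le\frac12$ give $|\dot{\bar x}|\le e^\beta\mathcal D\le-\dot Z$. So $\bar x_t$ has a limit $x_\infty$, and $|\bar x_t-x_\infty|\le Z(t)$. The limit is a unit vector because $V_t\to0$. It lies in the cap because $\langle\bar x_t,u\rangle\ge\cos\alpha$.

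Finally, $d_{\mathbb S}(x,y)^2\le\frac{\pi^2}2(1-\langle x,y\rangle)$, so
$$
\mathcal W(t)^2\le\frac{\pi^2}2\langle x_\infty-\bar x_t,x_\infty\rangle\le\frac{\pi^2}2|\bar x_t-x_\infty| .
$$
This proves Eq. 4.

If $\alpha<\pi/4$, all inner products between tokens are at least $\cos2\alpha$. Eq. 10 then gives $\dot V\le-2\kappa V$ and $|\dot{\bar x}|\le-\dot V/(2\cos2\alpha)$. The last display yields $\mathcal W(t)^2\le\pi^2V_0e^{-2\kappa t}/(4\cos2\alpha)$. This improves Eq. 2, since $2e^\beta/\kappa\ge2/\cos2\alpha$. ∎

### D.3 Heights under Random Initialization

Without a common hemisphere, no coordinate of the tokens is a height. We use the height with $r(0)\equiv1$ instead, and bound it in expectation.

For particles, write $g_{ij}=\langle x_i,x_j\rangle$ and $W_{ij}=\mathsf P_{ij}e^{\beta g_{ij}}$, so that $(\mathcal L_tf)_i=\sum_jW_{ij}(f_j-g_{ij}f_i)$.

We need one integration by parts. For fixed $\zeta\in\mathbb R^d$, we have $\operatorname{div}^\circ(\mathbf P_x^\perp\zeta)=-(d-1)\langle x,\zeta\rangle$. Let $F$ be a measurable $\mathbb R^d$-valued function of the initial state with $|F|\le1$. Suppose it is $C^1$ in $x_j$, with bounded derivative $D_jF$. Integrating by parts in each coordinate gives, under Assumption 2.3,

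$$
\mathbb E\operatorname{tr}\big(D_jF\,\mathbf P_{x_j}^\perp\big)=\mathbb E\big\langle F,\,(d-1)x_j-\nabla_j^\circ\log\varrho\big\rangle\le d(1+B). \tag{13}
$$

**Lemma D.3 (Expected height).** *Let $\mathsf P$ be any row-stochastic matrix, and let Assumption 2.3 hold. Suppose $\beta\le\frac12$, $T\ge1$ and $d\ge20\,Te^{2\beta T}$. Then the height with $r(0)\equiv1$ satisfies $\mathbb E\,r_i(T)\le2n(1+B)$ for every $i$. Consequently, $\max_ir_i(T)\le L$ with probability at least $1-\delta$.*

*Proof.* Move every initial token $x_j(0)$ in the direction $\mathbf P_{x_j(0)}^\perp\zeta$. The resulting variation of $x_i(t)$ is $v_i=J_i\zeta$, where
$$J_i(t)=\sum_jD_jx_i(t)\,\mathbf P_{x_j(0)}^\perp\in\mathbb R^{d\times d}.$$
Note that $v_i\perp x_i$. Differentiating Eq. 1 gives
$$
\dot J_i=\sum_jW_{ij}\Big[J_j-g_{ij}J_i+m_{ij}\big(x_j^\top J_i+x_i^\top J_j\big)\Big],\qquad m_{ij}=\beta(x_j-g_{ij}x_i)-x_i .
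$$

**Step 1: the operator norm.** We claim that

$$
\|J_i(t)\|_{\rm op}\le e^{2\beta t}r_i(t). \tag{14}
$$

Let $|\zeta|=1$. The right derivative of $|v_i|$ equals $\langle\hat v,\dot v_i\rangle$ for a unit vector $\hat v\perp x_i$ with $v_i=|v_i|\hat v$. This also holds when $v_i=0$, because then $\dot v_i\perp x_i$. We have
$$
\langle\hat v,\dot v_i\rangle=\sum_jW_{ij}\Big[\langle\hat v,v_j\rangle+\beta\langle\hat v,x_j\rangle\langle x_i,v_j\rangle-g_{ij}|v_i|+\beta\langle\hat v,x_j\rangle^2|v_i|\Big].
$$

The first two terms in the bracket sum to at most $|v_j|$. This is immediate if $g=g_{ij}=\pm1$. Otherwise, define the unit tangent vectors
$$
e'=\frac{x_j-gx_i}{\sqrt{1-g^2}},\qquad e''=\frac{x_i-gx_j}{\sqrt{1-g^2}},\qquad\text{so that }\langle e',e''\rangle=-g.
$$
Write $\hat v=a'e'+y'$ and $v_j=a''e''+y''$, with $y',y''$ orthogonal to both $x_i$ and $x_j$. The sum in question is
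$$\langle y',y''\rangle+\big(\beta(1-g^2)-g\big)a'a''.$$
For $0\le\beta\le\frac12$, the coefficient of $a'a''$ lies in $[-1,1]$. Cauchy–Schwarz then gives the bound $|v_j|$.

Since $\sum_jW_{ij}\le e^{1/2}<2$, the vector $(|v_i|)_i$ is a subsolution of $\dot f=(\mathcal L_t+2\beta)f$, with initial values at most $1$. The comparison principle proves Eq. 14.

**Step 2: the trace.** Put $\tau_i=\operatorname{tr}J_i$ and $\gamma=\frac98e^{2\beta T}$. The last term in the equation for $J_i$ has rank at most one, and $|m_{ij}|\le\sqrt{1+\beta^2}\le\frac98$. By Eq. 14, on $[0,T]$,
$$
\dot\tau_i-(\mathcal L_t\tau)_i\ge-\gamma\sum_jW_{ij}(r_i+r_j).
$$
To control the right side, let $\phi_i=r_i\log r_i$, which is nonnegative because $r_i\ge1$. Using $2y-y\log y\le e$ with $y=r_j/r_i$, and $(e+2)e^{1/2}<8$, we find
$$
\dot\phi_i-(\mathcal L_t\phi)_i=\sum_jW_{ij}\Big[r_j-g_{ij}r_i-r_j\log\frac{r_j}{r_i}\Big]\le8r_i-\sum_jW_{ij}(r_i+r_j).
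$$
Thus $f=\tau-\gamma\phi-(d-1-8\gamma t)\,r$ satisfies $(\partial_t-\mathcal L_t)f\ge0$. Also $f(0)=0$, since $\tau_i(0)=d-1$. By comparison,
$$
\tau_i(T)\ge\big(d-1-9Te^{2\beta T}\big)\,r_i(T)\ge\frac d2\,r_i(T).
$$

**Step 3: the expectation.** Apply Eq. 13 to $F=x_i(T)$ and sum over $j$. This gives $\mathbb E\,\tau_i(T)\le nd(1+B)$, and hence $\mathbb E\,r_i(T)\le2n(1+B)$. Markov's inequality and a union bound over $i$ give the last assertion. ∎

### D.4 Proof of Theorem 2.4

**Case (i).** We show that the initial tokens lie in a cap with $\cos\alpha=1/(2nL)$. Let $\Pi_i$ be the orthogonal projection onto the complement of $\operatorname{span}\{x_j:j\ne i\}$, at time zero. It does not depend on $x_i$, and $\operatorname{rank}\Pi_i\ge d-n+1\ge d/n$.

Put $\varepsilon=1/(2L)$, $N=(|\Pi_ix_i|^2+\varepsilon^2)^{1/2}$ and $F=\Pi_ix_i/N$. Then $D_iF\succeq\varepsilon^2N^{-3}\Pi_i$, so
$$
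\operatorname{tr}\big(D_iF\,\mathbf P_{x_i}^\perp\big)\ge\frac{\varepsilon^2}{N^3}\big(\operatorname{rank}\Pi_i-|\Pi_ix_i|^2\big)\ge\frac d{4n\varepsilon}\,\mathbf 1\{|\Pi_ix_i|\le\varepsilon\}.
$$
By Eq. 13, $\mathbb P(|\Pi_ix_i|\le\varepsilon)\le4n\varepsilon(1+B)=\delta/n$.

With probability at least $1-\delta$, none of these $n$ events occurs. The vector $u'=\sum_i\Pi_ix_i/|\Pi_ix_i|^2$ then satisfies $\langle u',x_j\rangle=1$ for all $j$, and $|u'|\le2nL$. Apply Theorem 2.2 with $u=u'/|u'|$ and $V_0\le1$ to obtain Eq. 5.

**Case (ii).** Take the height with $r(0)\equiv1$. By Lemma D.3, $\max_ir_i(T)\le L$ with probability at least $1-\delta$. We work on this event.

We have $e^{\Lambda T}=L^p$ and $U(0)\le2^{p+1}$, so Lemma D.2 gives $U(T)\le2^{p+1}L^{-3p}$. Moreover $\pi_i\ge n^{-2}\ge1/L$, $L\ge8$ and $p\ge17$. Hence, for all $i,j$,
$$
s_{ij}(T)^{p+1}\le\frac{L^{2p}\,U(T)}{\pi_i\pi_j}\le2^{p+1}L^{2-p}\le2^{-(p+1)}.
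$$
At time $T$, all tokens therefore lie in $S_{\pi/3}^+(x_1(T))$. Theorem 2.2, started at time $T$, gives
$$
\mathcal W(t)\le(8\sqrt\theta)^pe^{-\Lambda(t-T)}=(8L\sqrt\theta)^pe^{-\Lambda t}\qquad(t\ge T).
$$
For $t<T$ the right side exceeds $\pi$, so the bound holds trivially. This proves Eq. 5.

**Distinct leaders.** Under the uniform product law, the components are independent. The flow commutes with rotations, so the law of a component's leader, restricted to the event of consensus, is rotation invariant and has no atoms. Two leaders thus coincide with probability zero. This event remains null under any absolutely continuous law. ∎

### D.5 Proof of Theorem 2.5

The first token is stationary. Apply Lemma D.1 with $q=1$ and $z=x_1(0)$. For any height, $\Psi_i=\sigma_i^2/r_i$ satisfies $\Psi_1=0$ and
$$\dot\Psi_i\le\sum_jW_{ij}(\Psi_j-\Psi_i).$$
Let $\omega=e^{-\beta}/\mathsf h$ and $\Phi_i=(i-1)e^{-\omega t}$. Since $W_{ij}\ge e^{-\beta}\mathsf P_{ij}$ and only $j\le i$ contribute,
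$$\sum_jW_{ij}(\Phi_j-\Phi_i)\le-\omega\Phi_i=\dot\Phi_i.$$
The comparison principle for this averaging operator, started at any time $t_0$, gives

$$
\max_i\Psi_i(t)\le n\,e^{-\omega(t-t_0)}\max_i\Psi_i(t_0). \tag{15}
$$

First take $t_0=0$ and $r(0)\equiv1$. By Lemma D.3, with probability at least $1-\delta$ we have $\sigma_i(T)^2\le4nLe^{-\omega T}=\frac14$ for all $i$.

On this event, $r_i=\langle x_i,z\rangle$ is a height from time $T$ on, with values in $[\frac12,1]$. For this height, $\Psi_i(T)\le\frac12$. Eq. 15 with $t_0=T$ yields
$$|x_i(t)-z|^4=4\sigma_i(t)^2\le2n\,e^{-\omega(t-T)}.\qquad∎$$

### D.6 Proof of Proposition 3.1

**(a)** Place one token at $e_2$ and all others at $-e_2$. This configuration is stationary and lies in $S_{\pi/2}^+(e_1)$.

**(b)** Rotate the center of the cap to $e_1$. Let $(I-\mathsf P)\varphi=\lambda\varphi$, with $\sum_i\pi_i\varphi_i=0$ and $\sum_i\pi_i\varphi_i^2=1$. Take
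$$x_i(0)=\cos(\varepsilon\varphi_i)e_1+\sin(\varepsilon\varphi_i)e_2.$$
For small $\varepsilon>0$, these points lie in the cap and $0<V_0\le\varepsilon^2$. Theorem 2.2 gives $\max_{i,j}s_{ij}=O(\varepsilon^2e^{-2\Lambda t})$, with constants depending on the graph and $\beta$.

Now $\dot x_i=e^\beta\sum_j\mathsf P_{ij}(x_j-x_i)+O(\max_j s_{ij})$. By reversibility, $M=\sum_i\pi_i\varphi_ix_i$ satisfies
$$\dot M=-\Lambda M+O(\varepsilon^2e^{-2\Lambda t}).$$
Hence $e^{\Lambda t}M(t)=\varepsilon e_2+O(\varepsilon^2)$, uniformly in $t$. By Cauchy–Schwarz, $|M|=|\sum_i\pi_i\varphi_i(x_i-x_\infty)|\le\mathcal W$. Taking $\varepsilon$ small proves the claim.

**(c)** Take two adjacent nodes, so that $\lambda=1$, with tokens at angle $\vartheta(0)=2\alpha$. Then $V_0=\sin^2\alpha$, $\mathcal W=\vartheta/2$ and $\dot\vartheta=-e^{\beta\cos\vartheta}\sin\vartheta$. Therefore
$$
e^\beta t=\int_{\vartheta(t)}^{2\alpha}\frac{e^{\beta(1-\cos y)}}{\sin y}\,dy=\log\frac{2\alpha}{\vartheta(t)}+e^{2\beta}\log\frac{\pi-\vartheta(t)}{\pi-2\alpha}+O_\beta(1),
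$$
because the integrand differs from $1/y+e^{2\beta}/(\pi-y)$ by a bounded function on $(0,\pi)$. Let $t\to\infty$, and use $\alpha\ge\sin\alpha$ and $\pi-2\alpha\le\pi\cos\alpha$. This gives
$$\liminf_{t\to\infty} e^{\Lambda t}\mathcal W(t)\ge c_\beta(\cos\alpha)^{-e^{2\beta}}V_0^{1/2}.$$

**(d)** The formula for $\langle\hat v,\dot v_i\rangle$ in the proof of Lemma D.3 holds for every tangent variation and every $\beta$. It bounds the right derivative of $|v_i|$ by
$$(1+\beta)e^\beta\sum_j\mathsf P_{ij}(|v_i|+|v_j|).$$
On a regular graph, $\mathsf P$ is a contraction of $\ell^2$. The time-$t$ flow is thus Lipschitz with constant $\Gamma=\exp(2(1+\beta)e^\beta t)$.

Each coordinate of $\bar x_t$ has gradient at most $\Gamma/\sqrt n$, and has mean zero by rotational symmetry. The uniform measure on $(\mathbb S^{d-1})^n$ satisfies the Poincaré inequality $\operatorname{Var}f\le(d-1)^{-1}\mathbb E|\nabla^\circ f|^2$. Summing over the $d$ coordinates gives $\mathbb E|\bar x_t|^2\le2\Gamma^2/n$. Markov's inequality completes the proof. ∎
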